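# On the Scale-Up in the Lindell-Pinkas Logarithm Protocol: How Much Is Necessary?

Claude

*Autonomous unpublished manuscript*

## Abstract

The second phase of the Lindell-Pinkas protocol for secure logarithms evaluates a polynomial modulo $m$. Ryger, Kardes, and Wright repaired that phase by scaling its output up by about $2^{Nk}$, for $N$-bit arguments and $k$ bits of accuracy. We ask whether another polynomial, perhaps one of high degree that exploits reduction modulo $m$, could avoid such a factor. Suppose that $k\le N$ and that the modulus is at least $2^{N/2}$ times the scale-up, as in the intended application. We prove that, when all degrees below $2^N/N^{13}$ are allowed and $N$ is large, the least possible scale-up has $\kappa Nk\pm O(N\log 2k)$ bits, where $\kappa=1/\log_2(3+2\sqrt2)\approx0.393$. At degree $2^N$, in contrast, $k$ bits suffice. A weaker lower bound holds without the spare room in the modulus. Our main tool is a degree gap for polynomials that take small values on an interval, modulo an integer with no small prime factors.

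## 1 Introduction

Secure computation offers cheap arithmetic in a finite ring, while data mining calls for real numbers. The usual accommodation is to scale the reals up and round them. Multiplication compounds the scaling factors, and the ring has no operation for rounding them away. The resulting growth of the modulus is also a familiar burden in homomorphic encryption [CLPX18].

The logarithm protocol of Lindell and Pinkas [LP02] is an instructive case. It evaluates a Taylor polynomial in a finite ring, and it originally kept the scale-up small by dividing within the ring. Ryger, Kardes, and Wright [RKW08] observed that these divisions are inexact, so that their modular counterparts need not approximate anything. Their correction increases the scale-up from roughly $2^N$ to roughly $2^{Nk}$. They then give separate procedures for removing unwanted scaling.

This disposes of one polynomial, and leaves us wondering about all the others. The protocol would accept any polynomial whose *residues* approximate the scaled logarithm. Its degree might be far greater than $k$, and its values might wrap around the modulus many times. Could such a polynomial deliver the modest scale-up originally intended?

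We show that, asymptotically, this requires a degree close to that of a complete look-up table. Assume that $k\le N$ and that the modulus leaves $N/2$ bits to spare above the scale-up. Then every polynomial of degree below $2^N/N^{13}$ needs a scale-up of $\kappa Nk-O(N\log2k)$ bits, whatever the factorization of the modulus. A Chebyshev polynomial approximation of degree $\lceil\kappa k\rceil$ attains the leading term. Thus the correction in [RKW08] has the right order of magnitude, and its bit length can be improved by a factor tending to $1/\kappa\approx2.54$ and no more. Without spare bits, we obtain $\kappa Nk-O(N\log N)$ for degrees below $2^{0.42k}$, and a weaker bound beyond that.

The underlying question is number-theoretic: which polynomials can be small modulo $m$ throughout an interval? The closest work we know bounds the number of points of a polynomial curve in a small box [CGOS12, KM18], notably in connection with noisy interpolation [GRST14]. Those results apply even when only some of the values are small. However, they treat the degree as fixed, and their savings have exponents of order $1/(\text{degree})^2$, which disappear once the degree is much larger than $\sqrt{\log m}$. Weil's bound allows larger degrees but needs an interval longer than $\sqrt m$. We need short intervals and degrees almost as large as the length of the interval.

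Cohen, Shpilka, and Tal [CST17] prove degree gaps for integer-valued polynomials of small range, with no modular reduction. We prove a modular counterpart. Our starting point, extracting a recurrence from vanishing Hankel determinants, is classical (see [Sal63]), as is playing their size against their divisibility [Dwo60]. Sun and Wang [SW26] have recently used Hankel determinants in degree bounds for symmetric Boolean functions. Our lattice estimate is in the spirit of [BV87].

Section 2 states the main theorem and gives the construction. Section 3 proves the degree gap, and Section 4 applies it to non-integer scaling. Section 5 proves the lower bounds for logarithms. Section 6 discusses their consequences and limits.

## 2 Logarithm polynomials

Throughout, $\log$ is to base 2 and implied constants are absolute. We fix integers $N\ge2$ and $1\le k\le N$.

Phase one of the protocol writes the secret argument as a power of 2 times $1+\varepsilon$, where $-1/4\le\varepsilon<1/2$. It gives the parties additive shares of the integer $2^N\varepsilon$. We work with $x=2^N(1+\varepsilon)$, so that
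$$L\le x<2L,\qquad L=3\cdot2^{N-2}.$$
(Arguments below $2^N$ already produce every even $x$ in this range, which is our setting with $N-1$ in place of $N$.)

Call $Q\in\mathbb Z[X]$ a *$k$-bit logarithm polynomial* with modulus $m$ and real scale-up $\sigma$, where $1\le\sigma\le2m$, if for every integer $x\in[L,2L)$ there is an integer $a(x)$ with
$$a(x)\equiv Q(x)\pmod m,\qquad |a(x)-\sigma\ln(x/2^N)|\le\sigma2^{-k}.\tag{2.1}$$
The condition $\sigma\le2m$ holds whenever the intended outputs, which span a range of length $\sigma\ln2$, fit in the ring.

The definition covers any always-correct phase two in which party 2 obtains its output share by one oblivious polynomial evaluation at its input share. Party 1 may choose the polynomial however it likes. Once we fix its share and its random choices, the sum of the output shares is a polynomial in $x$ of the same degree.

**Theorem 1.** *Let $\kappa=1/\log(3+2\sqrt2)$.*

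*(a) There is a scale-up $\sigma$ with $\log\sigma\le\kappa Nk+2N$ for which a $k$-bit logarithm polynomial of degree at most $\lceil\kappa k\rceil$ exists for every modulus $m\ge\sigma$.*

*(b) Suppose a $k$-bit logarithm polynomial has degree less than $D$, where $1\le D\le2^N/N^{13}$. If $m\ge2^{N/2}\sigma$, then*
$$\log\sigma\ge\kappa Nk-O(N\log2k).$$

*(c) Under the same degree bound, but without assuming $m\ge2^{N/2}\sigma$,*
$$\log\sigma\ge N\min\Big\{\kappa k,\ \frac k2-\frac{\log D}4\Big\}-O(N\log N).$$

Part (b) is the case relevant to [LP02, RKW08]. There the scaled logarithm is next multiplied by its $N$-bit argument in the same ring, which requires $N$ spare bits.

The degree bound is optimal apart from the factor $N^{13}$. For any prime $m>2^N$, we may take $\sigma=2^{k-1}$, round the desired outputs to integers, and interpolate with degree less than $L$.

Part (a) is an application of standard approximation theory, and we dispose of it now. For $v>1$ and $w=v+\sqrt{v^2-1}$, we have $v+\cos\theta=\frac w2|1+e^{i\theta}/w|^2$. Hence
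$$\ln(v+\cos\theta)=\ln\frac w2+2\sum_{j\ge1}\frac{(-1)^{j-1}\cos j\theta}{j\,w^j}.\tag{2.2}$$
If $v\ge3$, then $w\ge2^{1/\kappa}$, and truncation after $j=e$ incurs an error of at most $\frac12 2^{-e/\kappa}$.

Write $x/2^N=\frac38(3+\cos\theta)$ and truncate at $e=\lceil\kappa k\rceil$. This gives a polynomial of degree $e$ in $x-2^N$ with error at most $2^{-k-1}$. Multiply it by $\sigma=2^{(N-1)e+k+1}$ and round its coefficients. Since $|x-2^N|\le2^{N-1}$, rounding changes each value by at most $2^{(N-1)e}=\sigma2^{-k-1}$. This proves (a).

## 3 The wrap-around problem

If the integers $a(x)$ were themselves the values of a low-degree polynomial, a lower bound would be easy. Accuracy would force the degree to be at least about $\kappa k$, and integrality would keep the leading coefficient from being too small. But we know only that $a$ is *congruent* to a polynomial, whose degree may be enormous. The following theorem bridges the difference.

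**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $m,W\ge2$ be integers, let $B\ge1$, and put $\Lambda=\log(3BW)$. Let $Q\in\mathbb Z_m[X]$ be nonzero, of degree $D-1$, and suppose its values at $W$ consecutive integers have representatives in $[-B,B]$. If $m$ has no prime factor $\le2D\Lambda$ and*
$$D\le c\,\min\Big\{\frac W{\Lambda^6},\ \frac{(m/B)^2}{\Lambda}\Big\},$$
*then*
$$(cW/\Lambda^3)^{D-1}\le B\Lambda^2/c.$$

For example, let $m\ge B\sqrt W$ be a prime larger than $W$, with $\log B=W^{o(1)}$. Then the degree is either at most $(1+o(1))\log B/\log W+o(1)$ or at least $W^{1-o(1)}$. Monomials realize the first alternative, and interpolation realizes the second.

Write $S$ for the shift, $Sy(x)=y(x+1)$, and put $\Delta_h=S^h-1$ and $\Delta=\Delta_1$. We recall the standard facts about a nonzero two-sided linear recurrence sequence $y$ with minimal polynomial $\chi$ of degree $\rho$:

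- Every Hankel matrix $(y(x+i+j))_{0\le i,j<\rho}$ is nonsingular.
- If $F(S)y$ vanishes at $\rho$ consecutive integers, then $\chi$ divides $F$.
- The sequence $y$ is a linear combination of the functions $x^j\zeta^x$, where $\zeta$ is a root of $\chi$ and $j$ is less than its multiplicity.

The *Mahler measure* $M(F)$ is the absolute value of the leading coefficient of $F$ times the product of $\max(1,|\zeta|)$ over its roots. It is multiplicative and, by Landau's inequality, at most the Euclidean norm of the coefficient vector. We also need two published results.

- [Dob79] There is an absolute $c_0>0$ such that an integer polynomial $F$ of degree $\rho\ge1$ with $F(0)\ne0$ and $\log M(F)<c_0/\log^3(3\rho)$ is, up to sign, a product of cyclotomic polynomials.
- [BEK99] A nonzero polynomial of degree less than $\ell$ with coefficients in $\{-1,0,1\}$ vanishes at 1 to order $O(\sqrt\ell)$.

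We prove Theorem 2 in four steps, taking $c$ sufficiently small. After a translation, the representatives are $a(0),\dots,a(W-1)$.

*Step 1. We find a short recurrence over the rationals.* Lift $Q$ to $\mathbb Z[X]$ and expand $Q(u+v)=\sum_{j<D}u^jQ_j(v)$. Any $n\times n$ matrix $T=(a(u_i+v_j))$ is then an integer matrix of rank at most $D$ plus $m$ times an integer matrix. For $n\ge D$, multilinearity shows that $m^{n-D}$ divides $\det T$. With Hadamard's inequality, this gives
$$\det T\ne0\quad\Longrightarrow\quad m^{n-D}\le|\det T|\le(B\sqrt n)^n.\tag{3.3}$$

Put $r=\lfloor2D\Lambda\rfloor$. The hypotheses give $r\le W/8$ and $B\sqrt r\le m/2$. A nonsingular $T$ of order $r$ would imply
$$2^{r-D}\le(B\sqrt r)^D\le(BW)^D,$$
and hence $r\le D\Lambda$, which is false.

Therefore the $r$ columns of $(a(u+j))_{0\le u\le W-r,\ 0\le j<r}$ are linearly dependent. Discard zero coefficients at both ends of a dependence. We find that $a$ agrees on $[r,W-r]$ with a two-sided rational recurrence sequence $y$ of order less than $r$.

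Since $1,\dots,D-1$ are units modulo $m$, a polynomial of degree less than $D$ that vanishes at $D$ consecutive integers is zero in $\mathbb Z_m[X]$. In particular, $y\ne0$. Let $\chi\in\mathbb Z[z]$ be its minimal polynomial, taken primitive and with positive leading coefficient. Then $\chi(0)\ne0$, and its degree $\rho$ satisfies $1\le\rho<r$.

*Step 2. The roots of $\chi$ are roots of unity.* Put $W'=\lceil W/2\rceil$. Let $\Gamma\subset\mathbb Z^{W'}$ be the lattice generated by the coefficient vectors of $z^i\chi$ for $0\le i<W'-\rho$. Each Gram-Schmidt vector of this basis has the form $P\chi$ with $P$ real and monic, and so has norm at least $M(\chi)$. The covolume of $\Gamma$ is thus at least $M(\chi)^{W'-\rho}$.

By Gauss's lemma, $\Gamma$ contains all integer vectors in its span. It therefore has the same covolume as the lattice of integer vectors orthogonal to it. That lattice has rank $\rho$ and contains the $\rho$ independent vectors
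$$(y(r+j+x))_{0\le x<W'},\qquad 0\le j<\rho,$$
each of norm at most $B\sqrt W$. Consequently,
$$\log M(\chi)\le\frac{\rho\Lambda}{W'-\rho}\le\frac{6D\Lambda^2}W\le\frac{6c}{\Lambda^4}.$$
As $\log(3\rho)\le\Lambda$, Dobrowolski's theorem shows that $\chi$ is a product of cyclotomic polynomials.

*Step 3. The recurrence is in fact very short.* Write $\chi=(z-1)^s\psi$ with $\psi(1)\ne0$. If a prime $p$ divides the order of a root of $\chi$, then $p-1\le\rho$, so $p\le r$ and $p\nmid m$. For $q>1$, the cyclotomic value $\Phi_q(1)$ is either 1 or a prime dividing $q$. Hence $\psi(1)$ is a unit modulo $m$.

The polynomial $\chi(S)Q=\psi(S)\Delta^sQ$ vanishes modulo $m$ at $D$ consecutive integers, so it is zero in $\mathbb Z_m[X]$. If $s<D$, however, its coefficient of $X^{D-1-s}$ would be the leading coefficient of $Q$ times the unit $\psi(1)(D-1)!/(D-1-s)!$. We conclude that
$$D\le s.\tag{3.4}$$

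Now put $\ell=\lfloor\rho\Lambda\rfloor+1$, which is at most $W/2$. To each of the $2^\ell$ polynomials $F$ of degree less than $\ell$ with coefficients in $\{0,1\}$, associate the integer vector $(F(S)y(r+j))_{0\le j<\rho}$. The number of possible vectors is at most
$$(2\ell B+1)^\rho\le2^{\rho\Lambda}<2^\ell.$$
So two of the polynomials have the same vector, and $\chi$ divides their difference. By [BEK99] and (3.4),
$$s^2=O(\ell)=O(D\Lambda^2)=O(s\Lambda^2).$$
Thus $D\le s=O(\Lambda^2)$, and $\rho<r=O(\Lambda^3)$.

*Step 4. We stretch a determinant across the interval.* By Bertrand's postulate, choose a prime $h$ with $W/(8\rho)<h\le W/(4\rho)$. Since $W\ge\Lambda^6/c$, we have $h>\rho+1$. So $h$ divides the order of no root of $\chi$, and $\zeta\mapsto\zeta^h$ permutes the roots, preserving their multiplicities $s_\zeta$.

Compare the matrix $T_h=(a(r+hi+hj))_{0\le i,j<\rho}$ with the matrix $T_1$ defined likewise with step 1. List the functions $x^j\zeta^x$, $j<s_\zeta$, as $e_1,\dots,e_\rho$. There is a matrix $C$ with
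$$y(r+u+v)=\sum_{\alpha,\beta}C_{\alpha\beta}\,e_\alpha(u)e_\beta(v).$$
Thus $T_h=E_hCE_h^{\mathsf T}$, where $E_h=(e_\alpha(hi))_{i,\alpha}$, and likewise for $T_1$. The identity $(hi)^j\zeta^{hi}=h^j\,i^j(\zeta^h)^i$ shows that $E_h$ arises from $E_1$ by permuting the columns and multiplying them by the factors $h^j$. Hence
$$|\det T_h|=h^{\sum_\zeta s_\zeta(s_\zeta-1)}\,|\det T_1|.$$

The matrix $T_1$ is nonsingular. Applying the lower bound of (3.3) to $T_1$ and the upper bound to $T_h$, and using (3.4), we get
$$h^{s(s-1)}m^{\rho-s}\le(B\sqrt\rho)^\rho.$$
Since $m\ge B\sqrt\rho$, it follows that $h^{D-1}\le h^{s-1}\le B\sqrt\rho$. Together with $h>W/(8\rho)$ and $\rho=O(\Lambda^3)$, this proves Theorem 2. ∎

## 4 Non-integer scaling by a polynomial

The rescaling procedures of [RKW08] step outside ring arithmetic, by rounding shares and, in one version, by invoking a Yao protocol. Theorem 2 explains why something of the kind is needed. On $0,\dots,W-1$, a real constant approximates $\lambda x$ to within $\lambda(W-1)/2$. A polynomial of moderate degree cannot do any better.

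**Corollary 3.** *Let $W$ be sufficiently large, let $m\ge W^{3/2}$ have no prime factor $\le W$, and let $0<\lambda\le1/2$. Suppose the values of $Q\in\mathbb Z_m[X]$ have representatives with $|a(x)-\lambda x|<\lambda(W-1)/2$ for all integers $0\le x<W$. Then $\deg Q=\Omega(W/\log^6W)$.*

*Proof.* We have $|\Delta a|\le W/2$. If the degree is below a sufficiently small multiple of $W/\log^6W$, Theorem 2 shows that $\Delta Q$ is zero or has degree at most 1. Then $\Delta^3a$ is a multiple of $m$ of absolute value at most $2W$, so it vanishes.

Thus $a$ is a polynomial with constant integer second difference. That difference is zero, since $|\Delta_j^2a(0)|\le W<j^2$ for $j=\lfloor(W-1)/2\rfloor$. So $a$ is linear with an integer slope, which differs from $\lambda$ by at least $\lambda$. The error at one endpoint is then at least $\lambda(W-1)/2$, a contradiction. ∎

## 5 The necessity of the scale-up

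We now prove parts (b) and (c) of Theorem 1. The modulus is arbitrary, so we must deal with the small primes that Theorem 2 excludes. We will use the elementary fact that $\Delta_h$ maps $\mathbb Z[X]$ into $h\mathbb Z[X]$. By (2.1), it implies that
$$\frac{\Delta_{h_1}\cdots\Delta_{h_j}a}{h_1\cdots h_j}\ \text{ is integer-valued whenever }\ h_1\cdots h_j\mid m.\tag{5.5}$$
Identities between sequences are understood to hold wherever the sequences are defined.

Since $\sigma\ge1$, we may assume that $k$, and hence $N$, exceeds any given constant. We may also assume $\log\sigma\le\kappa Nk$.

Write $m=m_0m_1$, where $m_0$ collects the prime factors $\le2DN^2$ with their multiplicities. If $m_0>2^{2N}\sigma$, replace $m$ by a divisor of $m_0$ in $(2^N\sigma,2^{2N}\sigma]$, obtained by removing one prime at a time. This preserves all hypotheses. We may therefore assume
$$m_0\le2^{2N}\sigma.\tag{5.6}$$

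*Step 1. We package the small primes.* Put $H=2^N/N^3$. For each prime $p\mid m_0$, let $q_p$ be the largest power of $p$ not exceeding $H$. Since $p\le H$, we have $q_p>\sqrt H$. Let $n_p$ be the largest exponent with $q_p^{n_p}\mid m_0$, and set aside $n_p$ copies of $q_p$.

At most one nontrivial power of each prime is left over. Repeatedly merge two leftovers whose product is at most $H$, for as long as possible. We arrive at a factorization $m_0=h_1\cdots h_n$ in which

- every factor is at most $H$;
- all factors but at most one exceed $\sqrt H$;
- each prime $p$ divides at most $n_p+1$ factors.

In particular,
$$\tfrac12(n-1)\log H\le\log m_0.\tag{5.7}$$
Since $2\kappa<0.787$, inequalities (5.6) and (5.7) give $n\le0.79k$.

Steps 2 to 4 will prove the bound of part (b) under the assumption
$$DN^3\le(2^{k-n}m/\sigma)^2.\tag{5.8}$$
This suffices for both parts. In (b), the right side of (5.8) is at least $2^N$, so the assumption holds. In (c), if it fails, then $m/\sigma\ge1/2$ gives $n>k-\frac12\log D-O(\log N)$. In that case (5.6) and (5.7) already yield
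$$\log\sigma\ge N\Big(\frac k2-\frac{\log D}4\Big)-O(N\log N).$$

*Step 2. We turn the congruence into an identity.* Define
$$b=\frac{\Delta\Delta_{h_1}\cdots\Delta_{h_n}a}{m_0},\qquad Q_1=\frac{\Delta\Delta_{h_1}\cdots\Delta_{h_n}Q}{m_0}\in\mathbb Z[X].$$
The sequence $b$ is integer-valued and congruent to $Q_1$ modulo $m_1$. It is defined at $W$ consecutive integers, where $L/2\le W\le L$. From (2.1) and $k\le N$ we have $|\Delta a|\le\sigma/L+2\sigma2^{-k}\le4\sigma2^{-k}$. Therefore
$$|b|\le B:=2^{n+2-k}\sigma/m_0\le2^{n+3-k}m_1<m_1.$$

We claim that $\Delta^tb=0$ for some $t\ge0$ with $n+t\le0.8k$. If $b=0$, take $t=0$. Otherwise $B\ge1$, $m_1\ge2$, and $Q_1$ is nonzero modulo $m_1$. Let $t-1$ be its degree modulo $m_1$, so that $t\le D$.

Here $\Lambda=\log(3BW)\le N^2$. The definition of $m_1$, the bound $D\le2^N/N^{13}$, and (5.8) therefore supply the hypotheses of Theorem 2. For large $N$ we have $cW/\Lambda^3\ge\sqrt H\ge\Lambda^2/c$, so its conclusion gives
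$$\tfrac12(t-2)\log H\le\log B\le\log(\sigma/m_0).$$
Adding (5.7), we obtain $n+t\le3+2\log\sigma/\log H\le0.8k$.

Now $\Delta^tb$ is a multiple of $m_1$ of absolute value at most $2^{n+t+3-k}m_1<m_1$. This proves the claim, and with it the identity
$$\Delta^{t+1}\Delta_{h_1}\cdots\Delta_{h_n}a=0.\tag{5.9}$$

*Step 3. We extract a real polynomial.* Choose a prime $p\mid m_0$ with $n_p$ largest, and put $h=q_p$ and $\nu=n_p$. (If $m_0=1$, put $h=1$ and $\nu=0$.) Number the factors so that $h_1,\dots,h_\nu$ are the copies of $h$ that we set aside.

Let $A_j=(1+S+\dots+S^{j-1})/j$ be the averaging operator, so that $\Delta_j=j\Delta A_j$. Put
$$u=A_{h_{\nu+1}}\cdots A_{h_n}a.$$
Then (5.9) becomes
$$\Delta^{n+t+1-\nu}\Delta_h^\nu u=0,\tag{5.10}$$
which implies $\Delta_h^{n+t+1}u=0$. Let $L,L+h,\dots,L'$ be the longest progression of this form in the domain of $u$, so that $2L-NH\le L'<2L$. On this progression, $u$ agrees with a real polynomial $g$ of some degree $d\le0.8k$.

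By (2.1), $|g/\sigma-f|\le2^{-k}$ on the progression, where
$$f(x)=\mathbb E\ln\big((x+Y)/2^N\big)$$
and $Y\in[0,nH]$ is the random shift defined by the averaging operators. Parametrize $[L,L']$ by $x=\frac{L+L'}2+\frac{L'-L}2\cos\theta$. Up to an additive constant, $f$ is an average of the series (2.2), with
$$v=\frac{L+L'+2Y}{L'-L}\in[3,\ 3+O(N^{-2})].$$

Let $f_k$ be the truncation of this averaged series at degree $k$. It is within $2^{-k}$ of $f$. So $F=g/\sigma-f_k$ is a polynomial of degree at most $k$, bounded by $2^{1-k}$ on the progression. Markov's inequality gives $\max|F'|\le2k^2\max|F|/(L'-L)$ on $[L,L']$. Since $hk^2/(L'-L)\le1/2$, it follows that $|F|\le2^{2-k}$ on the whole interval.

The coefficient of $\cos(d+1)\theta$ in $F$ therefore has absolute value at most $2^{3-k}$. Only $f_k$ contributes to that coefficient, so its absolute value also equals
$$\frac2{d+1}\,\mathbb E\,w^{-(d+1)}=\Omega\big(2^{-d/\kappa}/k\big).$$
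We conclude that
$$d\ge\kappa k-O(\log k).\tag{5.11}$$

We also have $|g|\le\sigma$ on $[L,L']$. Let
$$\gamma=h^{-d}\Delta_h^du(L),$$
a nonzero rational number equal to $d!$ times the leading coefficient of $g$. By Chebyshev's theorem, a monic polynomial of degree $d$ reaches absolute value at least $2((L'-L)/4)^d$ on $[L,L']$. Hence
$$\sigma\ge|\gamma|\,(L/8)^d/d!.\tag{5.12}$$

*Step 4. We bound the denominator of $\gamma$.* Suppose first that some prime $p'\ne p$ dividing $m_0$ has $n_{p'}\ge d$. Then $n_p\ge d$ as well, so $m_0\ge H^d$, and (5.6) gives
$$\log\sigma\ge d(N-3\log N)-2N.\tag{5.13}$$

Otherwise, every prime $p'\ne p$ divides at most $d$ of the $h_i$. We show that the denominator of $\gamma$ is then at most $H$. This is immediate if $m_0=1$. In general, we can write
$$\gamma=\Delta^dA_h^d\,A_{h_{\nu+1}}\cdots A_{h_n}a(L).$$
Given $p'\ne p$, pair each $A_{h_i}$ having $p'\mid h_i$ with one factor $\Delta$, forming $\Delta_{h_i}/h_i$. By (5.5), these operators together send $a$ to an integer sequence. The remaining operators have no $p'$ in their denominators. So the denominator of $\gamma$ is a power of $p$.

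To bound that power, put $e=\min(d,\nu)$. We claim that
$$\gamma=h^{-e}\Delta^{d-e}\Delta_h^eu(L).$$
For $d\le\nu$ this is the definition. For $d>\nu$, identity (5.10) says that $\Delta_h^\nu u$ agrees with a polynomial of degree at most $k$ at *all* integers of its domain. That polynomial agrees with $\Delta_h^\nu g$ at more than $k$ points of the progression, so it equals $\Delta_h^\nu g$ and has degree $d-\nu$. On such a polynomial, $\Delta_h^{d-\nu}$ acts as $h^{d-\nu}\Delta^{d-\nu}$, which proves the claim.

By (5.5), $h^{-e}\Delta_h^ea$ is integer-valued. At most one of $h_{\nu+1},\dots,h_n$ is divisible by $p$. The denominator of $\gamma$ is therefore at most $H$, and $|\gamma|\ge1/H$. Now (5.12) gives
$$\log\sigma\ge d(N-\log k-4)-N.\tag{5.14}$$

Since $d\le k\le N$ and $k\log N=O(N\log2k)$, each of (5.13) and (5.14) implies $\log\sigma\ge dN-O(N\log2k)$. With (5.11), this completes the proof of Theorem 1. ∎

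## 6 Consequences and limits

For the designer of a Lindell-Pinkas phase two, Theorem 1 says where savings can be found. Replacing the Taylor series by (2.2) reduces both the degree and the bit length of the scale-up by a factor approaching 2.54 as $k$ grows. With $N/2$ spare bits in the ring, no further saving in the leading term of the scale-up is available from any modulus, or from any degree below $2^N/N^{13}$.

The theorem also applies to circuits of additions and multiplications over $\mathbb Z_m$, whatever their size, since multiplicative depth $\delta$ limits the degree to $2^\delta$. Take $k=N$ in part (c). A circuit of depth at most $N-14\log N$ whose output satisfies (2.1), with $1\le\sigma\le2m$, needs a modulus of at least $N^2/4-O(N\log N)$ bits. At depth $N$, interpolation succeeds with a prime of $N+1$ bits.

These lower bounds concern a single polynomial over $\mathbb Z_m$ that is accurate on every input. They do not constrain protocols that round or compare shares. They are also asymptotic. We have not optimized the exponent 13, and the lower bounds say nothing at the 10- to 17-bit input sizes timed in [RKW08], although the construction of Section 2 applies there.

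One range remains unsettled. When the scale-up nearly fills the ring, part (c) weakens as the degree passes $2^{0.42k}$ and becomes empty near $4^k$. The limit $4^k$ comes from the factor $\sqrt n$ in (3.3). We do not know whether polynomials of such degrees can do better.
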